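\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsthm, amssymb, amsmath, mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\subsect}[1]{\vspace{0.5em}\noindent\textbf{#1.}}
\newcommand{\define}[1]{{\bf \boldmath{#1}}}
\newcommand{\maps}{\colon}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\title{\LARGE \bf Hybrid Systems beyond Zeno: Lyapunov Morphisms\\ Determine the Completion under Finite Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
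\maketitle

\begin{abstract}
A Zeno execution stops after finite time, and a hybrid model does not say what happens next. Call a rule for continuing executions \emph{sound} if smooth Lyapunov morphisms remain valid along its curves, and \emph{robust} if it contains all limits of ordinary executions under vanishing measurement error. We prove that a locally bounded hybrid system on $\R^n$ has at most one sound and robust rule. It has exactly one if it has finite variation, meaning that its completed executions cannot have infinite length in bounded time. This rule is explicit, commutes with parallel composition, and gives solutions for all time under a nonblocking condition. We also prove a converse Lyapunov theorem: a compact set is asymptotically stable for the completed system if and only if the original system has a smooth, strictly decreasing Lyapunov morphism. For Lagrangian systems with finitely many frictionless, positively independent constraints and a growth bound on the forces, the rule derives sustained contact from the impact law, and the converse theorem covers motions through accumulating impacts.
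\end{abstract}

\section{Introduction}
\label{sec:intro}

Hybrid systems can make infinitely many jumps in finite time. For mechanical systems with impacts, this Zeno behavior is the normal way of coming into sustained contact. Lyapunov methods detect it \cite{GT08, LA13}. Moeller and Ames \cite{MA}, building on \cite{CLT2}, organize these methods by viewing a Lyapunov function as a morphism into a simple target system. Their executions end at the Zeno time. The physical system keeps moving, and whether a posture or a gait is stable depends on what it does afterwards.

Ames, Zheng, Gregg and Sastry \cite{Life} asked how executions should be continued. For Lagrangian systems they postulated a switch to the holonomically constrained dynamics; see also \cite{OrAmes}. Other proposals add post-Zeno modes \cite{Beyond}, enlarge the time domain or restart from limit points \cite{Collins, DF, GS18}, or compute enclosures \cite{Enclose}. Different regularizations can give different continuations \cite{JELS}. The generalized solutions of \cite{SGT} and the converse Lyapunov theorem of \cite{CTG} apply to general hybrid systems, but they count jumps and so never pass a Zeno time. Nonsmooth mechanics does pass it \cite{Moreau, Ballard}, and has sufficient Lyapunov conditions \cite{Leine, Posa}.

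We use Lyapunov morphisms to determine the continuation. Requiring that they stay valid bounds the set of admissible curves from above. Requiring robustness to measurement error bounds it from below. Under a finite variation condition the two bounds coincide, and the curves they describe can be read off from the flow and reset maps.

The closest earlier results concern systems without accumulating jumps. H\'ajek \cite{Hajek} identified the limits of solutions of a discontinuous differential equation under vanishing measurement error, and \cite{SGT} extends this to hybrid time domains. Bernard and Suhr \cite{BS} showed that smooth Lyapunov functions determine robust reachability for closed cone fields. We also borrow four tools: the tangent groupoid \cite{Connes}, closed sets as time domains \cite{Hilger}, the arc length parametrization of impulsive control \cite{BR, MR}, and Krylov's method of shaking coefficients before mollifying \cite{Krylov}.

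\subsect{Contributions}
All systems are locally bounded and live on $\R^n$.
We prove that there is at most one sound and robust continuation rule, and we construct it for systems of finite variation (Thm.~\ref{thm:main}).
For these systems we characterize existence for all time (Thm.~\ref{thm:exist}) and prove compatibility with parallel composition (Thm.~\ref{thm:compose}).
We prove a smooth converse Lyapunov theorem for executions continued through Zeno times (Thm.~\ref{thm:converse}); we know of no earlier converse theorem of this kind.
We apply these results to frictionless Lagrangian systems with positively independent constraints and a growth bound, where the postulate of \cite{Life} becomes a consequence (Thm.~\ref{thm:lagrange}).

It is the rule that is unique: a state may still have several solutions. Also, finite variation fails when a Zeno execution cycles between disjoint modes, and then a sound and robust rule need not exist (Ex.~\ref{ex:relay}). Such modes must be glued before the construction applies (Rmk.~\ref{rmk:glue}).

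\section{Hybrid Systems as Sets of Steps}
\label{sec:steps}

The coalgebras of \cite{MA} keep tangent vectors and jumps in separate components. In this section we put both in one space, in which small jumps can converge to a tangent vector. The completion of a system is its closure in that space.

\begin{defn}
\label{def:system}
A \define{hybrid system} is a map
\[
H=(F,G)\maps \R^n\to\mathcal P(\R^n)\times\mathcal P(\R^n)
\]
such that $F$ and $G$ send bounded sets to bounded sets. An \define{execution} is a finite concatenation of flows and jumps. A flow is a Lipschitz solution of $\dot x\in F(x)$ on a compact interval, and a jump takes $x$ instantly to a point of $G(x)$.
\end{defn}

Empty values encode domains and guards. Jumps are allowed rather than forced. A system with finitely many modes and closed guards takes this form once its domains are embedded as disjoint closed subsets of $\R^n$. Executions may start at any time, and we regard their states as points $p=(t,x)$ of $E=\R\times\R^n$.

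\begin{defn}
\label{def:shaken}
An \define{$\eps$-shaken execution} of $H$ is an execution, for some $\eps'<\eps$, of the system
\[
x\mapsto\Big(\bigcup_{|e|\le\eps'}F(x+e),\ \bigcup_{|e|\le\eps'}\big(G(x+e)-e\big)\Big).
\]
\end{defn}

Thus velocities and jump increments are computed from a measurement $x+e$ of the state. For a bouncing ball, the height and velocity of the floor are slightly uncertain. Concatenations and sufficiently small translates of $\eps$-shaken executions are again $\eps$-shaken. In particular, the set that they reach from an open set is open.

\subsect{Steps}
A \define{step} is a triple $(p,w,\ell)\in E\times E\times[0,\infty)$ with $|w|=1$. It leads from its base point $p$ to $p+\ell w$. When $\ell=0$ it is a tangent direction at $p$. We write $w_0$ for the time component of $w$.

\begin{defn}
\label{def:steps}
The \define{steps of $H$} at $p=(t,x)$ are
\begin{align*}
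&\Big(p,\frac{(1,f)}{|(1,f)|},0\Big), && f\in F(x),\\
&\Big(p,\frac{(0,y-x)}{|y-x|},|y-x|\Big), && y\in G(x)\setminus\{x\}.
\end{align*}
The \define{completion} $S$ is the closure of the set of all steps of $H$. We put $K(p)=\co\{w\mid(p,w,0)\in S\}$.
\end{defn}

The set $K(p)$ is compact and convex, and may be empty. It is generated by the limiting flow directions and the limiting directions of vanishing jumps. On $S$ we have $w_0\ge0$, with $w_0=0$ if $\ell>0$, and $\ell$ is bounded when $x$ is bounded.

For $V\in C^1(E)$ define the continuous function
\[
\delta V(p,w,\ell)=\int_0^1DV(p+\theta\ell w)\,w\,d\theta .
\]
It is a directional derivative when $\ell=0$ and a difference quotient when $\ell>0$. A flow condition and a jump condition on $V$ therefore combine into one inequality for $\delta V$.

\subsect{Solutions}
Let $\TT\subseteq[0,\infty)$ be closed with $0\in\TT$. Its points are \define{nodes}, the bounded components of its complement are \define{gaps}, and $\sup\TT$ is its \define{length}. Write $\fl s=\max(\TT\cap[0,s])$.

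\begin{defn}
\label{def:completed}
A \define{completed execution} consists of such a set $\TT$ and a $1$-Lipschitz map $\gamma=(t,x)\maps\co\TT\to E$ satisfying:
\begin{enumerate}
\item[(E1)] $\gamma'(s)\in K(\gamma(s))$ for almost every $s\in\TT$;
\item[(E2)] on each gap $(s_-,s_+)$ the map $\gamma$ is affine, and $(\gamma(s_-),\gamma',s_+-s_-)\in S$.
\end{enumerate}
Its \define{states} are the points of $\gamma(\TT)$. An \define{$\eps$-execution} is defined in the same way, except that each base point in (E1) and (E2) may be moved by at most $\eps$.

A \define{solution} is a curve $z\maps[0,T]\to\R^n$, $T>0$, whose graph consists of states of a single completed execution.
\end{defn}

Time is nondecreasing along $\gamma$ and constant on gaps. A solution chooses one state at each time. Completed executions and $\eps$-executions can be concatenated, and cut at nodes. We parametrize every $\eps$-shaken execution by arc length in $E$, with one gap for each nontrivial jump. This makes it an $\eps$-execution.

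\begin{example}[Bouncing Ball]
\label{ex:ball}
Let $F(x_1,x_2)=\{(x_2,-g)\}$ for $x_1\ge0$, and $G(0,x_2)=\{(0,-\lambda x_2)\}$ for $x_2\le0$, where $0<\lambda<1$. At the origin, $K$ is generated by the direction of $(1,0,-g)$ and the limiting jump direction $(0,0,1)$. It contains a positive multiple of $(1,0,0)$, so the resting ball is a solution.
\end{example}

The next three lemmas are the tools for the rest of the paper.

\begin{lem}[Comparison]
\label{lem:compare}
Let $(\gamma,\TT)$ be a completed execution, let $V\in C^1(E)$, and let $\beta_0,\beta_1$ be continuous. Suppose that
\[
\delta V(p,w,\ell)\le\beta_0(p)+\beta_1(p)w_0
\]
for all steps of $H$ based in an open set containing $\gamma(\TT)$. Then at every node $s$,
\begin{multline*}
V(\gamma(s))-V(\gamma(0))\\
\le\int_0^s\big[\beta_0(\gamma(\fl r))+\beta_1(\gamma(\fl r))\,t'(r)\big]\,dr .
\end{multline*}
\end{lem}
\begin{proof}
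Over the open set, the inequality extends to $S$ by continuity. For $\ell=0$ both sides are affine in $w$, so it extends to $K(p)$. Integrate $(V\circ\gamma)'$ over $\TT\cap[0,s]$ using (E1). By (E2), a gap of length $\ell$ contributes $\ell\,\delta V$.
\end{proof}

\begin{lem}[Compactness]
\label{lem:compact}
Let $(\gamma_k,\TT_k)$ be $\eps_k$-executions, with $\eps_k\to0$ and $\gamma_k(0)$ bounded. A subsequence converges to a completed execution $(\gamma,\TT)$ in the following sense. The lengths converge in $[0,\infty]$ to the length of $\TT$, the sets $\TT_k$ converge to $\TT$ in the sense of Kuratowski, and $\gamma_k(s_k)\to\gamma(s)$ whenever $s_k\in\TT_k$ and $s_k\to s$.
\end{lem}
\begin{proof}
Extend $\gamma_k$ by a constant beyond its length $L_k$. Along a subsequence, $\gamma_k\to\gamma$ locally uniformly, $\TT_k\to\TT$, and $L_k\to L$. If $L<\infty$, then $L=\max\TT$. Suppose $L=\infty$. For each $r$, the gaps of the $\TT_k$ that begin in $[0,r]$ have length at most some $\ell_r$, by local boundedness. So $\TT$ meets $[r,r+\ell_r]$, and $\TT$ is unbounded.

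Every gap of $\TT$ is a limit of gaps of $\TT_k$. Since $S$ is closed, (E2) holds.

Almost every node $s$ is a point of differentiability of $\gamma$ and a limit of nodes $s'>s$. Fix such an $s$. For $r\ge0$ define the compact set
\[
W_r=\{w\mid (p,w,\ell)\in S,\ |p-\gamma(s)|\le r,\ \ell\le r\}.
\]
Let $s'$ be a node with $0<s'-s<r$, and take $s_k,s_k'\in\TT_k$ tending to $s,s'$. For large $k$ we have $\gamma_k'\in\co W_r$ almost everywhere on $[s_k,s'_k]$, both at nodes and in gaps. Averaging and passing to the limit gives
\begin{equation}
\label{eq:quotient}
\frac{\gamma(s')-\gamma(s)}{s'-s}\in\co W_r .
\end{equation}
The compact sets $W_r$ decrease to $W_0$, so $\bigcap_{r>0}\co W_r=\co W_0=K(\gamma(s))$. This proves (E1).
\end{proof}

For $r>0$, fix a smooth probability density $\rho$ on $E$ that is positive exactly on the open ball of radius $r$. The \define{smoothing at radius $r$} of a bounded Borel function $u$ is $\widetilde u(p)=\int u(p+e)\rho(e)\,de$. It is smooth, and each of its derivatives is bounded.

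\begin{lem}[Smoothing]
\label{lem:smooth}
Let $u\maps E\to\R$ be bounded and Borel, $R\subseteq E$ open, and $c\maps E\to[0,1]$ continuous. Suppose that every $\eps$-shaken execution $\gamma$, from $p$ to $p'$ and of length $L$, satisfies
\[
u(p')\le u(p)-1_R(p)\int_0^Lc(\gamma(\fl s))\,ds .
\]
Then, at any radius $r\le\eps/2$, we have $\delta\widetilde u(p,w,\ell)\le-\widetilde{1_Rc}\,(p)$ on $S$.
\end{lem}
\begin{proof}
Let $(p,w,\ell)$ be a step of $H$ and let $|e|\le r$. If $\ell>0$, its translate by $e$ is an $\eps$-shaken jump, so
\[
u(p+e+\ell w)-u(p+e)\le-\ell\,(1_Rc)(p+e).
\]
Integrate against $\rho$ and divide by $\ell$.

If $\ell=0$ and $0<\theta<\eps/4$, the segment from $p+e$ to $p+e+\theta w$ is an $\eps$-shaken flow. Apply the hypothesis, integrate against $\rho$, divide by $\theta$, and let $\theta\to0$. Finally, the inequality extends to $S$ by continuity.
\end{proof}

\subsect{Finite Variation}
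The parameter $s$ measures jumps by their size rather than their number. It can therefore pass a Zeno time at which the jumps are summable.

\begin{defn}
\label{def:fv}
A hybrid system has \define{finite variation} if $t(s)\to\infty$ along every completed execution of infinite length.
\end{defn}

By Lem.~\ref{lem:compact}, this property is uniform:
\begin{itemize}
\item[($*$)] for each bounded $B\subseteq E$ and each $T$, there are $\eps>0$ and $L$ such that every $\eps$-execution from $B$ that stays in $\{t\le T\}$ has length at most $L$.
\end{itemize}
Apart from excluding blow-up, finite variation is a condition on the reset map alone. The following is an analog for jumps of a lemma of Sullivan; see \cite[\S1.2]{BS}.

\begin{prop}
\label{prop:fv}
$H$ has finite variation if and only if:
\begin{enumerate}
\item[(F1)] every completed execution with bounded time is bounded;
\item[(F2)] for each ball $B\subseteq\R^n$ there is a smooth $\psi\maps\R^n\to\R$ with $\psi(y)\le\psi(x)-|y-x|$ for all $x\in B$ and $y\in G(x)$.
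\end{enumerate}
\end{prop}
\begin{proof}
Assume (F1) and (F2). A completed execution with bounded time stays in an open ball $B$. On flow steps over $B$, the component $w_0$ has a positive lower bound. Hence $\delta\psi\le-1+c_1w_0$ on all steps of $H$ over $B$, for some constant $c_1$. By Lem.~\ref{lem:compare}, the length is at most the oscillation of $\psi$ on $B$ plus $c_1$ times the duration.

Assume finite variation. Then (F1) holds because $\gamma$ is $1$-Lipschitz. Let $H'$ have no flows and only those jumps of $H$ that start in $B$. Time is constant along its executions. By ($*$), for some $\eps$ the $\eps$-shaken executions of $H'$ have uniformly bounded length. Let $u(x)$ be the supremum of the lengths of those starting at $x$. This function is bounded and lower semicontinuous. Lem.~\ref{lem:smooth} for $H'$, with $R=E$ and $c=1$, shows that $\psi=\widetilde u$ satisfies (F2).
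\end{proof}

\section{Lyapunov Theory beyond Zeno}
\label{sec:main}

We now show that the completion is forced by the Lyapunov theory of the original system. We use the simplest target of \cite{MA}, with $\sigma_c=0$ and $\sigma_d(r)=\{r\}$, and we adjoin a clock to the source. Positive definiteness plays no role in this section.

\begin{defn}
\label{def:neutral}
A \define{neutral Lyapunov morphism} is a smooth map $V\maps E\to\R$ such that
\begin{align*}
\partial_tV(t,x)+\nabla_xV(t,x)\cdot f&\le0, && f\in F(x),\\
V(t,y)&\le V(t,x), && y\in G(x).
\end{align*}
Equivalently, $\delta V\le0$ on $S$. Write $p\succeq p'$ if $V(p)\ge V(p')$ for every such $V$.
\end{defn}

Other scalar targets with the identity as reset reduce to this one. Suppose that $W$ is smooth, does not increase at jumps, and satisfies $\dot W\le\sigma_c(W)$ along flows. If $\sigma_c$ is smooth with complete flow $\varphi_t$, then $\varphi_{-t}(W(x))$ is neutral.

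\begin{defn}
\label{def:rule}
Let $z\maps[0,T]\to\R^n$, $T>0$, be any curve, with no regularity assumed.
\begin{itemize}
\item It is \define{monotone} if $(t,z(t))\succeq(t',z(t'))$ whenever $t<t'$.
\item It is a \define{shaken limit} if, for all $\eps>0$ and $t_0<\dots<t_m$, some $\eps$-shaken execution has states within $\eps$ of the points $(t_i,z(t_i))$, in this order.
\end{itemize}
A \define{continuation rule} for $H$ is a set of curves. It is \define{sound} if all its curves are monotone, and \define{robust} if it contains all shaken limits.
\end{defn}

Both requirements refer only to the original system. In particular, a shaken execution has finitely many jumps.

\begin{lem}[Separation]
\label{lem:separate}
Let $H$ be any hybrid system, and let $p_0\succeq p_1\succeq\dots\succeq p_m$. For every $\eps>0$, some $\eps$-shaken execution has states within $\eps$ of $p_0,\dots,p_m$, in this order.
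\end{lem}
\begin{proof}
Let $B_i$ be the open ball of radius $\eps/2$ about $p_i$. Put $O_0=B_0$. Given $O_i$, let $R_i\supseteq O_i$ be the open set reached from $O_i$ by $\eps$-shaken executions, and put $O_{i+1}=R_i\cap B_{i+1}$.

We claim that $O_i$ has full measure in $B_i$. Assume this for $i$. The indicator function of $E\setminus R_i$ does not increase along $\eps$-shaken executions. By Lem.~\ref{lem:smooth} with $c=0$, its smoothing $V\ge0$ at radius $\eps/2$ is a neutral morphism. We have $V(p_i)=0$, and hence $V(p_{i+1})=0$. Since $\rho$ is positive on the open ball, almost every point of $B_{i+1}$ lies in $R_i$. This proves the claim.

So $O_m$ is nonempty. Trace one of its points back through $O_{m-1},\dots,O_0$ and concatenate.
\end{proof}

\begin{thm}[Completion Theorem]
\label{thm:main}
Every hybrid system has at most one sound and robust continuation rule. If $H$ has finite variation, then the following are equivalent for a curve $z$:
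\begin{enumerate}
\item $z$ is a solution;
\item $z$ is monotone;
\item $z$ is a shaken limit.
\end{enumerate}
In that case the solutions form the unique sound and robust rule.
\end{thm}
\begin{proof}
For every $H$, Lem.~\ref{lem:compare} gives $1\Rightarrow2$ and Lem.~\ref{lem:separate} gives $2\Rightarrow3$. A sound rule thus consists of shaken limits. If it is also robust, it equals the set of shaken limits. This proves uniqueness.

Now assume finite variation, and let $z$ be a shaken limit. Choose a dense sequence in the graph of $z$, beginning with its two endpoints. For $k\ge2$, take a $1/k$-shaken execution with states within $1/k$ of the first $k$ points, in order of time. Cut it so that it starts and ends at the states chosen for the endpoints. By ($*$) the lengths are bounded. Lem.~\ref{lem:compact} gives a completed execution of finite length whose states include the whole dense sequence. The set $\gamma(\TT)$ is compact, so it contains the graph of $z$.
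\end{proof}

\begin{rmk}
Smoothness in Def.~\ref{def:neutral} matters, although $C^1$ would give the same theorem. For the bouncing ball, $t$ plus the time remaining until Zeno is continuous and constant along executions. It increases along the resting solution. So no $C^1$ function can count down to the Zeno time of the ball. This accounts for the square root singularity of the functions used for the ball in \cite{MA}.
\end{rmk}

The existence statement in Thm.~\ref{thm:main} needs a hypothesis.

\begin{example}[Relay]
\label{ex:relay}
Take states $(x,q)\in\R^2$. In mode $q=0$ let $\dot x=-1$ on $x\ge0$, and in mode $q=1$ let $\dot x=1$ on $x\le0$. At $x=0$ the mode may jump to $1-q$. Shaking creates hysteresis, so the constant curve $(0,0)$ is a shaken limit. But $t+(1-2q)x$ is a neutral morphism that increases along it. No rule is both sound and robust.

If the two domains are glued by forgetting $q$, there are no jumps and the variation is finite. The solutions are then Filippov's, and they remain at $x=0$.
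\end{example}

\begin{rmk}
\label{rmk:glue}
A Zeno equilibrium $\{z_v\}$ with several modes, in the sense of \cite{LA13, MA}, can be glued to a point without forgetting the mode elsewhere. Embed the domains in complementary coordinate subspaces, with each $z_v$ at the origin. A jump from $x$ then has length $O(|x|)$. Suppose there are covectors $\xi_v$ with $\xi_{v'}R_e(x)-\xi_vx\le-|x|$ near the origin on the guard of each edge $e=(v,v')$, where $R_e$ is the reset. Then a linear $\psi$ satisfies (F2) near the origin. This holds for the two-tank system of \cite{JELS}: take $\xi_v$ positive on the outgoing ray and zero on the incoming ray. The completion may depend on the gluing, which is part of the model.
\end{rmk}

\subsect{Existence}
The viability conditions of \cite{Aubin} produce executions that may be Zeno. For the completion, a condition of the same kind produces solutions for all time. Tangency below is in the sense of Bouligand.

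\begin{thm}
\label{thm:exist}
Let $X\subseteq\R^n$ be closed and put $Y=\R\times X$. The following are equivalent:
\begin{enumerate}
\item each $p\in Y$ starts a completed execution of infinite length with states in $Y$;
\item at each $p\in Y$, either some step in $S$ with $\ell>0$ leads into $Y$, or some $w\in K(p)$ is tangent to $Y$.
\end{enumerate}
If $H$ has finite variation, these executions exist for all future time.
\end{thm}

In particular, it suffices that each $x\in X$ have a nontrivial jump into $X$ or a velocity in $F(x)$ tangent to $X$.

\begin{proof}
Assume 1. If the node $0$ is isolated, the first gap gives the step. Otherwise, by \eqref{eq:quotient}, a limit of difference quotients between $0$ and nearby nodes gives $w$.

Assume 2. Fix $p_0\in Y$ and an integer $k\ge1$, and let $\eta=k^{-2}$. For each $p\in Y$ choose $w_p$ and $\theta_p>0$ with
\[
\dist(p+\theta_pw_p,Y)\le\eta\theta_p,
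\]
where either $(p,w_p,\theta_p)\in S$, or $w_p\in K(p)$ and $\theta_p\le\eta$. Cover the compact set $\{p\in Y\mid|p-p_0|\le3k\}$ by finitely many open balls, with centers $p\in Y$ and radii $\eta\min\{\theta_p,1\}$.

Given $p_j$ in this set, choose a ball containing it, with center $p$. Let $p_{j+1}$ be a point of $Y$ nearest to $p_j+\theta_pw_p$. The correction has size at most $2\eta\theta_p$. Stop when the sum of the numbers $\theta_p$ reaches $k$. Until then $|p_j-p_0|\le(1+2\eta)k\le3k$, so the construction can proceed. It stops because the cover is finite.

Consider the polygon from $p_0$ with the same increments $\theta_pw_p$ and no corrections. Treat its jump segments as gaps and its other segments as intervals of nodes. Before the last one, its vertices lie within $2\eta k$ of the points $p_j$. It is therefore a $4/k$-execution of length at least $k$, and its states with $s<k$ lie within $4/k$ of $Y$. Let $k\to\infty$ and apply Lem.~\ref{lem:compact}.
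\end{proof}

\subsect{Morphisms and Composition}
A \define{morphism} $\Phi\maps H\to H'$ is a smooth map with
\[
D\Phi(x)F(x)\subseteq F'(\Phi x),\quad \Phi(G(x))\subseteq G'(\Phi x)\cup\{\Phi x\}.
\]
The \define{parallel composition} $H_1\otimes H_2$ has flow map $F_1\times F_2$ and jump map
\[
(x_1,x_2)\mapsto(G_1(x_1)\times\{x_2\})\cup(\{x_1\}\times G_2(x_2)).
\]
Ordinary executions do not respect this operation. If two balls bounce independently, the first Zeno time stops both. The completion repairs this.

\begin{thm}
\label{thm:compose}
Morphisms between systems of finite variation send solutions to solutions. If $H_1$ and $H_2$ have finite variation, then so does $H_1\otimes H_2$, and $(z_1,z_2)$ is a solution of $H_1\otimes H_2$ if and only if each $z_i$ is a solution of $H_i$.
\end{thm}
\begin{proof}
Neutral morphisms pull back along $\Phi$. So $\Phi$ preserves $\succeq$, and Thm.~\ref{thm:main} gives the first claim. The projections $\pi_i$ from $H_1\otimes H_2$ are morphisms.

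\textit{Finite variation.} The function $\psi_1(x_1)+\psi_2(x_2)$ gives (F2). Let $\gamma$ be a completed execution of the composite with bounded time. At each node, $\pi_i\gamma(0)\succeq\pi_i\gamma(s)$ by Lem.~\ref{lem:compare}. Lem.~\ref{lem:separate} and ($*$) bound the distance between these points independently of $s$. This gives (F1).

\textit{Solutions.} One direction follows by projection. Conversely, let $z_1,z_2$ be solutions and fix $t<t'$. For small $\eps$, take an $\eps$-shaken execution of $H_i$ whose ends lie within $\eps$ of $(t,z_i(t))$ and $(t',z_i(t'))$. Its length is bounded by ($*$), and its duration is within $2\eps$ of $t'-t$.

Dilate each of its flow pieces in $E$ by one common factor $1+O(\eps)$, keeping the jump increments, so that the duration becomes exactly $t'-t$. Translate the result to start at $(t,z_i(t))$. Velocities are unchanged and states move by $O(\eps)$, so the new execution is $O(\eps)$-shaken.

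Run the two executions together, ordering simultaneous jumps arbitrarily. This is an $O(\eps)$-shaken execution of $H_1\otimes H_2$ of bounded length. Letting $\eps\to0$, Lems.~\ref{lem:compact} and~\ref{lem:compare} give
\[
(t,z_1(t),z_2(t))\succeq(t',z_1(t'),z_2(t')).
\]
Thus $(z_1,z_2)$ is monotone, and hence a solution.
\end{proof}

\section{Stability through Zeno}
\label{sec:stability}

This section shows that asymptotic stability of the completion is always witnessed by one Lyapunov morphism of the original system. We then apply the theory to mechanics. Let $A\subseteq\R^n$ be nonempty and compact. Write $|x|_A=\dist(x,A)$ and $A_r=\{x\mid|x|_A\le r\}$. We start all executions at time $0$.

\begin{defn}
\label{def:stable}
The set $A$ is \define{stable through Zeno} if for each $\eta>0$ there is $\zeta>0$ such that completed executions from $A_\zeta$ have all their states in $A_\eta$. Its \define{basin} $U$ is the set of points from which every completed execution of infinite length satisfies $|x(s)|_A\to0$ as $s\to\infty$ in $\TT$. The set $A$ is \define{asymptotically stable through Zeno} if it is stable through Zeno and $U$ is a neighborhood of $A$.
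\end{defn}

As in \cite{CTG}, existence of executions is a separate question, answered here by Thm.~\ref{thm:exist}.

\begin{lem}
\label{lem:robust}
Let $A$ be asymptotically stable through Zeno. Then $U$ is open. For each compact $C\subseteq U$ and each $\eta>0$, there are $\eps,\zeta,L>0$ and a compact $C'\subseteq U$ such that:
\begin{enumerate}
\item $\eps$-executions from $A_\zeta$ have all their states in $A_\eta$;
\item $\eps$-executions starting within $\eps$ of $C$ have all their states in $C'$, and $x(s)\in A_\eta$ at nodes $s\ge L$.
\end{enumerate}
\end{lem}
\begin{proof}
Shrink $\eta$ so that $A_\eta\subseteq U$. Choose $\zeta$ so that completed executions from $A_\zeta$ have their states in $A_{\eta/2}$, and enlarge $C$ to contain $A_\zeta$.

There are $L$ and $\eps$ with the following \emph{return property}: each $\eps$-execution of length at least $L$ that starts within $\eps$ of $C$ has a node $s\in[1,L]$ with $x(s)\in A_\zeta$. Otherwise Lem.~\ref{lem:compact} gives a completed execution of infinite length from $C$ with $|x(s)|_A\ge\zeta$ at all nodes $s>1$. This contradicts $C\subseteq U$.

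For compact $C_1$, let $\mathcal N(C_1)$ be the set of points $x(s)$ at nodes $s\le L$ of completed executions from $C_1$. By Lem.~\ref{lem:compact} this set is compact. By the same lemma, once $\eps$ is small, any given neighborhood of it contains the corresponding points of all $\eps$-executions that start within $\eps$ of $C_1$.

We have $\mathcal N(A_\zeta)\subseteq A_{\eta/2}$. So for small $\eps$, claim 1 holds at nodes $s\le L$. The return property extends it to all nodes by induction, and then gives the second half of claim 2.

In particular, every completed execution of infinite length that starts within $\eps$ of $C$ reaches $A_\eta\subseteq U$, and so converges to $A$. Hence $U$ is open. By concatenation, $\mathcal N(C)\subseteq U$. Let $C'$ be the union of $A_\eta$ and a compact neighborhood of $\mathcal N(C)$ in $U$, and shrink $\eps$ once more.
\end{proof}

\begin{thm}[Converse Lyapunov Theorem]
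\label{thm:converse}
Let $H$ be any hybrid system. The set $A$ is asymptotically stable through Zeno if and only if there are a smooth $V\maps\R^n\to[0,1]$ and a continuous $\alpha\maps[0,1]\to[0,\infty)$, positive on $(0,1)$, satisfying:

\textbf{Positive definiteness.} $V^{-1}(0)=A$, and $\{V\le r\}$ is compact for $r<1$.

\textbf{Flow condition.} For $f\in F(x)$,
\begin{equation}
\label{eq:flow}
\nabla V(x)\cdot f\le-\alpha(V(x)).
\end{equation}

\textbf{Jump condition.} For $y\in G(x)$,
\begin{equation}
\label{eq:jump}
V(y)\le V(x)-\alpha(V(x))\,|y-x| .
\end{equation}
One can choose $V$ so that $\{V<1\}$ is the whole basin. If $H$ has finite variation, the equivalence also holds with \eqref{eq:jump} replaced by $V(y)\le V(x)$.
\end{thm}

Thus, under finite variation, morphisms into the targets $\sigma_c=-\alpha$, $\sigma_d(r)=\{r\}$ characterize asymptotic stability of the completion.

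\begin{proof}
\textit{Sufficiency.} By Lem.~\ref{lem:compare}, $V$ does not increase along the nodes of a completed execution. This gives stability. Consider an execution of infinite length from $\{V<1\}$. Its states lie in a compact sublevel set. Over a bounded neighborhood of that set, $w_0\ge c_1$ on flow steps, for some $c_1\in(0,1]$. Hence $\delta V\le-c_1\alpha(V)$ there. If $V$ had a positive limit along the execution, Lem.~\ref{lem:compare} would force $V\to-\infty$. So $V\to0$. Under the weaker jump condition we have $\delta V\le-\alpha(V)w_0$, and finite variation gives the same contradiction.

\textit{Necessity.} As in Conley theory, we sum countably many bounded functions. Choose an increasing sequence of compact sets $C_k\supseteq A$ with union $U$. Apply Lem.~\ref{lem:robust} to $C_k$ and $\eta=1/k$, obtaining $\eps_k,\zeta_k,L_k,C'_k$. We may take $\zeta_k<\eps_k/2$.

Let $R_k\subseteq C_k'$ be the open set of points reached by $\eps_k$-shaken executions from the open $\eps_k$-neighborhood of $C_k$. Put
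\[
c_k(x)=\min\{1,\max\{0,|x|_A-1/k\}\}.
\]
For $x\in R_k$ define
\[
u_k(x)=\sup\Big\{\int_0^Lc_k(x(\fl s))\,ds+c_k(x(L))\Big\},
\]
where the supremum is over $\eps_k$-shaken executions from $x$, of any length $L\ge0$.

Each of these is the tail of an execution to which claim 2 of Lem.~\ref{lem:robust} applies. The jumps of the longer execution start in $C'_k$, so their lengths have a common bound $\ell_k$. Its integrand vanishes for $s\ge L_k+\ell_k$. Hence $u_k\le m_k-1$ on $R_k$, where $m_k=L_k+\ell_k+2$. Translating executions shows that $u_k$ is lower semicontinuous on $R_k$.

Set $u_k=m_k$ outside $R_k$. Then $u_k\ge c_k$, and $u_k=0$ on $A_{\zeta_k}$ by claim 1. Shaken executions do not leave $R_k$, so by concatenation $u_k$ satisfies the hypothesis of Lem.~\ref{lem:smooth} with $R_k$ and $c_k$.

Let $V_k$ and $g_k$ be the smoothings of $u_k$ and $1_{R_k}c_k$ at a radius less than both $\zeta_k$ and $\dist(C_k',\R^n\setminus U)$. They do not depend on $t$, and:
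\begin{itemize}
\item $\delta V_k\le-g_k$ and $0\le g_k\le V_k\le m_k$;
\item $V_k=0$ on $A$, and $V_k<m_k$ on $C_k$;
\item $V_k=m_k$ outside a compact subset of $U$;
\item $g_k(x)>0$ if $x\in C_k$ and $|x|_A>1/k$.
\end{itemize}
Choose $\omega_k>0$ with $\sum\omega_k\|V_k\|_{C^k}<\infty$ and $\sum\omega_km_k=1$. Put $V=\sum\omega_kV_k$ and $g=\sum\omega_kg_k$. Then $V$ is smooth, $g$ is continuous and positive on $U\setminus A$, and $\delta V\le-g$. Also $V^{-1}(0)=A$ and $\{V<1\}=U$. If $r<1$, some finite partial sum of $\sum\omega_km_k$ exceeds $r$, so $\{V\le r\}$ is compact.

Finally, define
\[
\alpha(r)=\inf_{x\in\R^n}\big(g(x)+|V(x)-r|\big).
\]
This function is Lipschitz, and $\alpha(V)\le g$. For $0<r<1$, the function $g$ has a positive lower bound on the compact set $\{r/2\le V\le(1+r)/2\}$, so $\alpha(r)>0$. The inequality $\delta V\le-\alpha(V)$ gives \eqref{eq:flow} and \eqref{eq:jump}.
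\end{proof}

\begin{rmk}
Thm.~\ref{thm:converse} contains the existence of smooth strict Lyapunov functions for well-posed hybrid systems on $\R^n$, proved in \cite{CTG}. Suppose that $F$ and $G$ have closed graphs and $F$ has convex values. Append a bit that flips at every jump. All jumps then have length at least $1$, so completed executions are the usual solutions on hybrid time domains. The theorem applies to $A\times\{0,1\}$. In the basin and away from $A$, the function $V(x,0)+V(x,1)$ decreases strictly along both flows and jumps.
\end{rmk}

\subsect{Lagrangian Hybrid Systems}
We allow several constraints, and we specify only free flight and single impacts.

\begin{defn}
\label{def:lagrange}
A \define{Lagrangian hybrid system} on $\R^d$ has a smooth, uniformly positive definite mass matrix $M(q)$, a continuous free acceleration $a(q,v)$, smooth constraints $h_1,\dots,h_m$, and restitution coefficients $\lambda_i\in[0,1]$. Put
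\begin{gather*}
Q=\{q\mid h_i(q)\ge0\text{ for all }i\},\qquad X=Q\times\R^d,\\
\dot h_i=Dh_i(q)v,\qquad n_i=M^{-1}Dh_i^\top .
\end{gather*}
On $X$ the flow map is $\{(v,a(q,v))\}$. Where $h_i=0$ and $\dot h_i<0$ in $X$, there is the jump
\[
R_i(q,v)=(q,v+Pn_i),\qquad P=-\frac{(1+\lambda_i)\dot h_i}{Dh_i\,n_i}.
\]
Both maps are empty outside $X$. We assume:
\begin{enumerate}
\item[(L1)] at each $q\in Q$, no nontrivial nonnegative combination of the active gradients $Dh_i(q)$ vanishes;
\item[(L2)] $\mathcal E=1+|q|^2+\frac12v^\top Mv$ satisfies $\dot{\mathcal E}\le c_0\mathcal E$ along the flow on $X$, for a constant $c_0$.
\end{enumerate}
\end{defn}

Condition (L2) holds for Euler--Lagrange equations whose applied forces grow at most linearly. The next definition describes the familiar dynamics with contact forces, in the spirit of \cite{Moreau}.

\begin{defn}
\label{def:motion}
A \define{motion} from $(q_0,v_0)\in X$, on $[0,T]$ with $T\ge0$ or on $[0,\infty)$, has locally integrable contact forces $N_i(t)\ge0$ and a countable, totally ordered set of impacts $j$. The impacts have nondecreasing times $t_j$, and increments $\Delta_j$ that are absolutely summable over bounded times. The \define{states} of the motion are the points $(t,q(t),v(t,J))$, where $J$ is an initial segment of the impacts with $\{j\mid t_j<t\}\subseteq J\subseteq\{j\mid t_j\le t\}$. We require
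\begin{gather*}
q(t)=q_0+\int_0^tv\ \in Q,\qquad N_i\,h_i(q)=0\ \text{a.e.},\\
v(t,J)=v_0+\int_0^t\Big(a+\sum_iN_in_i\Big)+\sum_{j\in J}\Delta_j ,
\end{gather*}
and that each $\Delta_j$ be the increment of some $R_i$ at the state with $t=t_j$ and $J=\{l\mid l<j\}$.
\end{defn}

The segment $J$ is unique for all but countably many $t$, so the integrals are unambiguous. A collision with several constraints at once is resolved by single impacts in any order, possibly infinitely many. This differs from Moreau's simultaneous impact law.

\begin{thm}
\label{thm:lagrange}
Let $H$ be as in Def.~\ref{def:lagrange}.
\begin{enumerate}
\item $H$ has finite variation, and each point of $X$ starts a completed execution that exists for all time.
\item The completed executions from a point of $X$ are, up to parametrization, exactly the motions from that point.
\item Suppose that $a$ is smooth. Let $z^*\in X$ have active set $I$, with independent gradients and with $\dot h_i=0$ for $i\in I$. For $i,j\in I$ put
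\[
\Lambda_{ij}=Dh_i\,n_j,\qquad b_i=D^2h_i(v,v)+Dh_i\,a .
\]
Suppose that $\bar N=-\Lambda^{-1}b$ has positive entries at $z^*$. Then, for a short time, the only solution from $z^*$ is the constrained motion $\ddot q=a+\sum_{i\in I}\bar N_in_i$.
\end{enumerate}
\end{thm}

For one constraint, the hypothesis of part 3 is the condition $\ddot h(z^*)<0$ on a Zeno equilibrium used in \cite{OrAmes, MA}. The conclusion is the continuation proposed in \cite{Life}.

\begin{proof}
\textit{Part 1.} An impact changes the kinetic energy by
\begin{equation}
\label{eq:loss}
P\dot h_i+\tfrac12P^2Dh_i\,n_i=\tfrac12(1-\lambda_i)P\dot h_i\le0 .
\end{equation}
So $e^{-c_0t}\mathcal E$ is a neutral morphism, and Lem.~\ref{lem:compare} gives (F1).

By (L1), Gordan's theorem and a partition of unity, there is a smooth vector field $\xi(q)$ with $Dh_i\,\xi>|n_i|$ wherever $q\in Q$ and $h_i(q)=0$. An impact changes $\psi=-\xi^\top Mv$ by $-P\,Dh_i\,\xi\le-P|n_i|$. This is (F2).

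At a point of $X$ with no jump, $\dot h_i\ge0$ for all active $i$. Then $v+\theta\xi$ is tangent to $Q$ for every $\theta>0$, and hence so is $v$. Thm.~\ref{thm:exist} applies.

\textit{Part 2.} The steps in $S$ with $\ell>0$ are the impacts. Those with $\ell=0$ are the flow direction and the directions of $(0,0,n_i)$, for $i$ in
\[
I_0(q,v)=\{i\mid h_i=\dot h_i=0\}.
\]
Along a completed execution from $X$, we have $q(s)\in Q$ almost everywhere, and hence everywhere. At almost every node,
\begin{equation}
\label{eq:param}
t'=\theta,\quad q'=\theta v,\quad v'=\theta a+\sum_{i\in I_0}\mu_in_i ,
\end{equation}
where $\theta,\mu_i\ge0$ and
\begin{equation}
\label{eq:normal}
\theta\,|(1,v,a)|+\sum_{i\in I_0}\mu_i|n_i|=1 .
\end{equation}
We choose the $\mu_i$ measurably, and set $\mu_i=0$ for $i\notin I_0$.

We claim that $\theta>0$ at almost every node. The function $\dot h_i\circ\gamma$ is locally Lipschitz, so its derivative vanishes almost everywhere on its zero set. If $\theta=0$, this says $Dh_i\,v'=0$ for $i\in I_0$. Then
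\[
v'^\top Mv'=\sum_{i\in I_0}\mu_i\,Dh_i\,v'=0 .
\]
So $\sum\mu_in_i=0$, which contradicts (L1) and \eqref{eq:normal}.

Since $t'=0$ almost everywhere on the preimage of a null set of times, the nodes in such a preimage form a null set. All but countably many times $\tau$ have a single preimage $s(\tau)$. Put $N_i(\tau)=\mu_i(s(\tau))/\theta(s(\tau))$, and let the impacts be the gaps in their natural order. Integrating \eqref{eq:param} and changing variables from $s$ to $t$ gives a motion with the same states.

Conversely, given a motion, put $\nu=|(1,v,a)|+\sum N_i|n_i|$. Assign to the state $(t,q(t),v(t,J))$ the parameter
\[
s=\int_0^t\nu+\sum_{j\in J}|\Delta_j| .
\]
These parameters form a closed set $\TT$ with one gap of length $|\Delta_j|$ for each impact. Interpolate affinely across the gaps, so that (E2) holds. The time map carries Lebesgue measure on $\TT$ to $\nu\,dt$. Hence $\gamma$ is $1$-Lipschitz and satisfies \eqref{eq:param} and \eqref{eq:normal} with $\theta=1/\nu$ and $\mu_i=N_i/\nu$. Here $N_i>0$ implies $i\in I_0$ almost everywhere, because the derivative of $h_i(q(t))$ vanishes almost everywhere on its zero set. This is (E1).

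\textit{Part 3.} We estimate the energy normal to the constraints, as in uniqueness proofs for impact problems \cite{Ballard}. Write $h=(h_i)_{i\in I}$, and near $z^*$ put
\[
W=\tfrac12\dot h^\top\Lambda^{-1}\dot h+\bar N\cdot h .
\]
On $X$ near $z^*$, this is comparable to $|\dot h|^2+|h|$, and only constraints in $I$ can be active. Along the flow,
\[
\dot W=\dot h^\top\Lambda^{-1}b+\bar N\cdot\dot h+O(|\dot h|^2+|h|)=O(W).
\]
An impact near $z^*$ is small and replaces $\dot h$ by $\dot h+P\Lambda e_i$. It changes the first term of $W$ by the quantity \eqref{eq:loss}, and the second by $O(P|h|)$. Its length is $P|n_i|$. So $\delta W\le c_2W$ on all steps of $H$ based in some ball of radius $s_0$ about $z^*$.

Consider a completed execution from $z^*$. By Lem.~\ref{lem:compare}, the nonnegative function $\phi(s)=W(\gamma(\fl s))$ satisfies $\phi(s)\le c_2\int_0^s\phi$ for $s<s_0$. By Gronwall's inequality, $\phi=0$. Thus $h=\dot h=0$ at these nodes, and no gap begins there.

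Differentiating $\dot h=0$ along \eqref{eq:param} gives $\theta b+\Lambda\mu=0$, that is, $\mu=\theta\bar N$. By \eqref{eq:normal}, $\theta$ has a positive lower bound. So for a fixed positive time the execution solves the constrained equation, whose right side is smooth.
\end{proof}

Thms.~\ref{thm:converse} and~\ref{thm:lagrange} together give the following.

\begin{cor}
\label{cor:lagrange}
Let $H$ be as in Def.~\ref{def:lagrange}. A nonempty compact set $A\subseteq X$ is asymptotically stable for the motions of Def.~\ref{def:motion} if and only if there are $V$ and $\alpha$, with the regularity and positivity stated in Thm.~\ref{thm:converse}, such that
\[
\nabla V\cdot(v,a)\le-\alpha(V)\ \text{ on }X
\]
and $V\circ R_i\le V$ on the guard of each constraint $i$.
\end{cor}

These motions include accumulating impacts, corner collisions, sustained contact and lift-off. The certificate needs no condition for any of these. It has $m+1$ inequalities, although there can be $2^m$ contact modes. That conditions on flight and impulses also control sustained contact is used in \cite{Posa}. The corollary shows that such a certificate always exists.

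\begin{example}[Ball with a Lateral Spring]
Compose the ball of Ex.~\ref{ex:ball} in parallel with the oscillator $\ddot y=-y-\beta\dot y$. Ordinary executions from near the origin stop after a short time. For every real $\beta$ they stay near the origin, and in general they do not converge to it. Neither property detects the sign of $\beta$.

By Thms.~\ref{thm:compose} and~\ref{thm:lagrange}, in the completion the ball comes to rest while the oscillator continues. So the origin is asymptotically stable through Zeno exactly when $\beta>0$. By Cor.~\ref{cor:lagrange}, this is exactly when the original system has a smooth positive definite morphism into a target $\sigma_c=-\alpha$, $\sigma_d(r)=\{r\}$.
\end{example}

\end{document}
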